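# RegProbe: Learning to Shield Regular Safety Properties with a Near-Optimal Number of Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that knows nothing about its dynamics may have to violate its safety specification before it can be shielded. We determine how often. For a Markov decision process with $S$ states and $A$ actions, and a regular safety property with a $Q$-state automaton, the worst-case number of violations beyond the allowed risk is
$$\widetilde\Theta\big(S^2A\,(SA+\log Q)\big).$$
The upper bound is attained by RegProbe, a polynomial-time algorithm that needs no safety horizon, minimum transition probability, transition graph, simulator or initial safe policy. Its learned model certifies policies and shields for infinite-horizon safety, and yields a near-optimal safe policy for every reward function. In a continuing task, RegProbe violates the property this many times and then never again, with high probability. The lower bound holds for every learner when $A\le S$ and $Q$ exceeds a fixed polynomial in $S$, up to a logarithmic factor.

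## 1 Introduction

Safe Reinforcement Learning (RL) asks an agent to respect a specification while it learns. *Shielding* does this by overriding dangerous actions [2]. When the transition kernel is known, probabilistic shields can be computed by model checking [3, 4]. When it is unknown, the shield must itself be learned from experience that may be unsafe.

Goodall and Belardinelli [1] ask what can be guaranteed in this situation for *regular* safety properties. Their model-based guarantee for RecReg has two premises. Every dangerous action must reveal its risk within a horizon $H^*$. Every state-action pair must also have been sampled on the order of $(H^*/\epsilon')^2S$ times, where $\epsilon'$ is below the step-wise risk budget. The violations incurred in collecting these samples are not counted, and optimality is relative to the step-wise restrictions.

Some premise of the first kind is needed to bound the number of *steps* [8]. However, a step without a violation causes no harm. We show that the number of *violations* can be bounded with no such premise, and we identify its order.

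**Contributions.**

- We give an algorithm whose cumulative risk after any number $k$ of episodes is at most $\epsilon k+\widetilde O(S^2A(SA+\log Q))$, where $\epsilon$ is the allowed risk per episode (Theorem 1). We assume only that some unknown policy has risk at most $\epsilon/2$.
- The learned model rejects every unsafe policy or shield in a natural class and accepts all those that are safe by a small relative margin. It also solves the constrained problem of [1] approximately, against all history-dependent policies.
- We prove that both terms are necessary (Theorem 2). An automaton can force the agent to learn a transition probability one digit at a time, which costs about $S^2A\log Q$ violations. It can also force a separate search for each rare transition, which costs $S^3A^2$.

**Related work.** Earlier results fall into two groups: (**A**) shields and learners for temporal specifications, and (**B**) horizon-free learning of Markovian rewards.

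In group (**A**), Hamel-De le Court et al. [6] construct sound shields from a robust model learned offline. Brorholt et al. [7] learn shields online, assuming a known transition graph, and measure violations empirically. Majumdar et al. [9] prove regret bounds for temporal logic objectives that grow with the inverse of the minimum transition probability. Reward machine methods share samples across automaton states [10], and the regret bound of [11] is polynomial in the horizon. Safe reward-free exploration [12] assumes a finite horizon and a known safe policy. Heck et al. [5] show that a safe shield cannot in general be maximally permissive, so we learn a model that can certify any proposed shield.

In group (**B**), Li, Wang and Yang [13] first removed the horizon from the episode complexity, and Zhang, Ji and Du [14] did so in polynomial time. Zhou et al. [15] recently obtained regret $\widetilde O(\sqrt{SAK}+S^8A^3)$ over $K$ episodes. On the product with an automaton, the second term becomes $(SQ)^8A^3$. To our knowledge, no earlier bound is at once horizon-free, polynomial in $S$ and $A$, and logarithmic in $Q$.

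We borrow four ideas. The split into known and unknown parts of the model is due to Kearns and Singh [16]. Exploring according to quantiles of visit counts comes from [13]. The stability of absorption probabilities under multiplicative perturbations follows from Freidlin and Wentzell [17] and was applied to games in [18, 19]. Our change of measure is the standard Hölder argument for Rényi divergence (see, e.g., [20]).

## 2 Preliminaries

**Reinforcement learning.** The environment is a Markov decision process (MDP) with finite state set $\mathsf S$, finite action set $\mathsf A$, initial state $s_0$ and unknown kernel $P$. We call $i=(s,a)$ a *pair* and $e=(s,a,s')$ an *edge* of that pair, and write $P(e)=P(s'\mid s,a)$.

**Safety semantics.** States carry known labels. A regular safety property is given by a deterministic finite automaton (DFA) with state set $\mathsf Q$, which reads the labels and accepts the bad prefixes [21]. Let $S,A,Q\ge2$ be the sizes of $\mathsf S,\mathsf A,\mathsf Q$.

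**Episodes.** An episode starts at $s_0$. It ends when the DFA accepts, which is a *violation*, or when a known terminal state is entered. There need not be any terminal states. The learner has no simulator and cannot cut an episode short. If an episode never ends, no later episode is played and no further violation occurs.

The *risk* $r(\pi)$ of a policy is the probability that its episode ends in a violation. The least risk $r^*$ is attained by a deterministic memoryless policy $\pi_{\rm safe}$ on $\mathsf S\times\mathsf Q$ [21].

**Policies and shields.** For an integer $H\ge0$, let $\mathsf X=\mathsf S\times\mathsf Q\times\{0,\dots,H\}$, where the last coordinate at time $t$ is $\min(t,H)$. This counter only lets policies depend on time. Risk is always measured over the whole episode.

Let $\Pi_H$ be the set of finite mixtures of randomized memoryless policies on $\mathsf X$. A mixture draws its component once per episode, so probabilities of events are linear in the mixture.

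A *shield* assigns a nonempty set of allowed actions to each state of $\mathsf X$. Its risk is the largest risk of a history-dependent policy that obeys it. The RecReg shield has this form when its backup policy is deterministic and its step-wise budgets vanish from time $H$ onwards.

**Problem statement.** For rewards $R(e)\in[0,1]$ and $\gamma\in[0,1)$, let $v(\pi)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^tR(e_t)$, where the sum runs over the episode. Let $v_H$ be the same quantity restricted to $t<H$. As in [1], the target is
$$v^*=\sup\{v(\pi):r(\pi)\le\epsilon\},$$
and we take the supremum over all history-dependent policies.

**Assumption 1.** $r^*\le\epsilon/2$.

The notation $\widetilde O$ hides powers of the logarithms of $S$, $A$, $1/\epsilon$, $1/\eta$, $1/\delta$ and $\ln(Q(H+1))$. It never hides a factor $\ln Q$.

## 3 RegProbe: Probing within a Risk Budget

This section builds the model, compares it with the environment, and then describes the exploration rule and its guarantees. Proofs are in Appendix A.

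Fix $\epsilon,\delta\in(0,1)$, an accuracy $\eta\in(0,1/150]$ and $H\ge0$. Put $d=SA$, $D=S^2A$, $n=|\mathsf X|$, and
$$\zeta=\frac{\eta\epsilon}{100d},\qquad \alpha=\Big\lceil\frac4\eta\ln\frac2\zeta\Big\rceil,\qquad I=\Big\lceil\log_2\frac{2n}\eta\Big\rceil,\qquad J=\Big\lceil\log_2\frac1\zeta\Big\rceil,$$
$$m=\Big\lceil192\ln\frac{6D(I+1)}\delta\Big\rceil,\qquad B=4800\,Dm\,(I\alpha+dJ),\qquad K=\Big\lceil\frac B{\eta\epsilon}\Big\rceil .$$

**Edge-wise estimates.** An edge is *unknown* until it has been traversed $m$ times. After that it is *known*, and its *level* is the largest $j\le I$ such that it has been traversed at least $4^jm$ times. Its estimate is $\hat p(e)=4^jm/t$, where $t$ counts the uses of its pair up to and including traversal number $4^jm$.

Let $\theta_j=2^{-j}/8$. The estimates are *accurate* if $|\ln(\hat p(e)/P(e))|\le\theta_j$ for every edge $e$ of level $j$. Each edge has an uncertainty weight
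$$c(e)=\begin{cases}1& e\text{ unknown},\\ \min(\theta_j,\alpha\theta_j^2)& e\text{ of level }j<I,\\ 0& e\text{ of level }I.\end{cases}$$
Estimates and weights are updated between episodes. In the true environment, define
$$U(\pi)=1-\mathbb E_\pi\prod_t\big(1-c(e_t)\big),\qquad O(\pi)=\Pr\nolimits_\pi(\text{an unknown edge is traversed}).$$
We call $U$ the *exposure*. It satisfies $O\le U$ and can only decrease as data arrive.

The kernel $\widehat P$ normalizes $\hat p$ over the known edges of each pair. A pair with no known edge receives a dummy self-loop of weight and reward zero. Let $u_i$ be the true probability of the unknown edges of pair $i$. The learner does not know $u_i$.

**Alarms and doors.** We add two kinds of random marks to runs of the model. Neither affects the path.

An *alarm* represents uncertainty about known edges. Let $\kappa_i=2\sum_{e\text{ of }i}\widehat P(e)c(e)\le1/4$. When an edge $e$ of pair $i$ is traversed, two independent coins are tossed, with success probabilities $c(e)$ and $\kappa_i$. The alarm rings if either succeeds, so it stays silent with probability
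$$w(e)=(1-c(e))(1-\kappa_i).$$

A *door of rate $u$ at pair $i$* represents an unknown edge. It opens with probability $u$ at each use of $i$.

Within a step, the order of events is: action, door, edge, alarm, and finally reward and arrival at the next state. Under $\widehat P$, with one alarm and one door $(i,u)$, define:

- $\hat r_{i,u}(\pi)$, the probability that a violation, an alarm or a door opening ever occurs;
- $\hat\phi_{i,u}(\pi)$, the probability that the door opens before the alarm rings;
- $\hat\chi(\pi)$, the probability that the alarm ever rings;
- $\hat v(\pi)$, the analogue of $v_H$ that counts only reward collected before the alarm rings.

We write $\hat r$ for $\hat r_{i,0}$, which does not depend on $i$.

**Proposition 1 (Model comparison).** *Suppose the estimates are accurate. For every $\pi\in\Pi_H$, pair $i$ and rate $u$, the following hold, with all quantities evaluated at $\pi$.*

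*(a)* $r\le(1+\eta)\hat r_{i,u}+9U+\zeta$.

*(b)* $\hat r_{i,u}\le(1+\eta)r+22U+\zeta$ *whenever* $u\le u_i$.

*(c)* $|\hat v-v_H|\le9U+\eta+\zeta$.

*(d)* $\hat\chi\le20U$ *and* $\hat\phi_{i,u_i}\le2O+\zeta$.

*(e)* $U\le10\hat\chi+\sum_i(2\hat\phi_{i,u_i}+\zeta)$.

Episode length does not appear in these bounds. An edge of level $I$ may be traversed arbitrarily often without adding to the exposure. Reaching that level takes only $I=O(\log(n/\eta))$ refinements, which is the source of the factor $\log Q$.

**Probes.** By (e), a policy with large exposure either rings the alarm or opens a door at its true rate. The first case can be targeted directly. In the second, the rate is unknown and may be arbitrarily small. We therefore choose a policy that opens the door often at the *smallest possible* rate. Such a policy also opens it often at every larger rate.

> **Algorithm 1 (one run).** For episodes $k=1,\dots,K$:
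>
> 1. Set $\epsilon_k=(1+\eta)\epsilon+24B/k$.
> 2. Let $\pi^0$ maximize $\hat\chi$ subject to $\hat r\le\epsilon_k$. If this is infeasible, take any policy.
> 3. Let $\rho$ be the least positive number of the form $\widehat P(e)w(e)$ or $\widehat P(e)(1-w(e))$. Let $u_{\min}$ be the largest power of $1/2$ not exceeding $\zeta\rho^n/n$. The *grid* is $\{1,\frac12,\frac14,\dots,u_{\min}\}$.
> 4. For each pair $i$ and each $\ell\in\{1,\dots,J\}$, find the smallest grid rate $u$ at which some policy has $\hat r_{i,u}\le\epsilon_k$ and $\hat\phi_{i,u}\ge2^{-\ell}$. Let $\pi^{i,\ell}$ be such a policy, or $\pi^0$ if no rate qualifies.
> 5. Play $\pi_k=\frac12\pi^0+\frac1{2dJ}\sum_{i,\ell}\pi^{i,\ell}$ for one episode and update the estimates.

All policies are chosen as mixtures of deterministic memoryless policies on $\mathsf X$. By Lemma 4, this loses nothing. The computation per episode takes time polynomial in $n$, $A$, $\log(1/(\eta\epsilon\delta))$ and the logarithm of the number of steps so far.

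**Proposition 2 (Exploration).** *Suppose $r^*\le\epsilon$. With probability at least $1-\delta$, the estimates are always accurate, and:*

*(a)* $\sum_{j\le k}r(\pi_j)\le\epsilon k+60B(1+\ln K)$ *for all* $k\le K$;

*(b) after episode $K$, every $\pi\in\Pi_H$ with $r(\pi)\le\epsilon$ has $U(\pi)\le\eta\epsilon$.*

### 3.1 Safety and optimality guarantees

RegProbe has three phases. The second saves enough of the risk budget to pay for the third.

1. Run Algorithm 1 with $\eta=1/150$ and $H=0$. Let the *backup policy* minimize the resulting $\hat r$.
2. Play the backup policy for $\lceil240B(1+\ln K)/\epsilon\rceil$ episodes, where $B$ and $K$ are the parameters of phase 3.
3. Run Algorithm 1 afresh with the desired $\eta$ and $H$.

A policy in $\Pi_H$ is *certified* if $\hat r(\pi)\le(1-12\eta)\epsilon$ in the final model. A shield is certified if every deterministic memoryless policy on $\mathsf X$ that obeys it is certified. This is a single maximal reachability query. After phase 3, the agent may use any certified policy, or any task policy under a certified shield.

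**Theorem 1 (Upper bound).** *The three phases consist of*
$$\widetilde O\Big(\frac{S^3A^2}{\eta\epsilon}+\frac{S^2A\ln(Q(H+1))}{\eta^2\epsilon}\Big)$$
*episodes. Under Assumption 1, the following hold together with probability at least $1-2\delta$.*

*(i) For every $k$, the risks of the first $k$ episodes sum to at most*
$$\epsilon k+\widetilde O\big(S^2A(SA+\ln Q)\big).$$
*The second term does not depend on $k$, $\eta$, $H$ or $P$.*

*(ii) Every certified policy or shield has risk at most $\epsilon$. Every policy in $\Pi_H$ and every shield with risk at most $(1-36\eta)\epsilon$ is certified.*

*(iii) For every reward function and every $\gamma$ with $\gamma^H\le\eta$, a certified policy maximizing $\hat v$ has value at least $v^*-95\eta$.*

Parts (ii) and (iii) apply once phase 3 is complete. If it is never completed, the agent is in an episode that satisfies the property forever.

**Corollary 1 (Continuing tasks).** *Suppose there are no terminal states and $r^*\le1/4$. Run phase 1 with $\epsilon=1/2$, and then always play the backup policy. With probability at least $1-2\delta$, the total number of violations over all time is $\widetilde O(S^2A(SA+\ln Q))$.*

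## 4 A Matching Lower Bound

The next theorem allows any learner, including one that changes its policy within an episode.

**Theorem 2 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $S\ge200$, $2\le A\le S$, $\epsilon\in(0,1/2]$ and $Q\ge C_0S^8\ln(S/\epsilon)$. There are a labelling, a DFA with at most $Q$ states and an integer*
$$K_0\ge c_0\,S^2A\Big(SA+\frac{\ln Q}{\ln(S\ln Q/\epsilon)}\Big)$$
*such that, for every learner, some kernel satisfying Assumption 1 makes all of the first $K_0$ episodes end in a violation with probability at least $3/4$.*

The expected number of violations in these episodes therefore exceeds $\epsilon K_0$ by at least $K_0/4$. In this range, Theorem 1(i) and Corollary 1 are optimal up to powers of $\ln(S\ln Q/(\epsilon\delta))$.

Both constructions use the automaton as an examiner that ends the episode at the first wrong answer. Each question needs far more samples than the one before it. A failed episode therefore says almost nothing about later questions, even if its samples are shared across automaton states.

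## 5 Conclusion

Regular safety properties can be learned and certified over an infinite horizon without quantitative assumptions on the dynamics. The price is $\widetilde\Theta(S^2A(SA+\log Q))$ excess violations. Conjoining properties thus adds their $\log Q$ terms. For safety formulas of linear temporal logic, whose automata can be doubly exponential [23], the bound is singly exponential in the formula length.

The results do not bound the number of steps, in agreement with [8]. The hard instances have exponentially long episodes and rely on a violation ending the episode. The optimal rate for small automata and for $A>S$ is not determined here, and the constants have not been tuned for practice.

## References

1. A. W. Goodall, F. Belardinelli. RecReg: Recovery-based shielding for regular safety properties in reinforcement learning. arXiv:2610.23445, 2026.
2. M. Alshiekh et al. Safe reinforcement learning via shielding. AAAI, 2018.
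3. N. Jansen et al. Safe reinforcement learning using probabilistic shields. CONCUR, 2020.
4. E. Hamel-De le Court, F. Belardinelli, A. W. Goodall. Probabilistic shielding for safe reinforcement learning. AAAI, 2025.
5. L. Heck, F. Macák, R. Andriushchenko, M. Češka, S. Junges. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888, 2026.
6. E. Hamel-De le Court, T. Badings, A. Abate, F. Belardinelli, F. Fabiano. Robust shielding for safe reinforcement learning. arXiv:2606.00270, 2026.
7. A. H. Brorholt, M. F. L. Galesloot, N. Jansen, K. G. Larsen, C. Schilling. Adaptive probabilistic shielding by learning MDPs for safe reinforcement learning. arXiv:2608.19836, 2026.
8. C. Yang, M. Littman, M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. arXiv:2111.12679, 2021.
9. R. Majumdar, M. Salamati, S. Soudjani. Regret-free reinforcement learning for temporal logic specifications. ICML, 2025.
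10. R. Toro Icarte et al. Reward machines: Exploiting reward function structure in reinforcement learning. JAIR, 2022.
11. X. Lin, X. Zhang. Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381, 2024.
12. R. Huang, J. Yang, Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. arXiv:2206.14057, 2022.
13. Y. Li, R. Wang, L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
14. Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. COLT, 2022.
15. R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
16. M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
17. M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.
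18. E. Solan. Continuity of the value of competitive Markov decision processes. Journal of Theoretical Probability, 2003.
19. K. Chatterjee. Robustness of structurally equivalent concurrent parity games. FoSSaCS, 2012.
20. I. Mironov. Rényi differential privacy. CSF, 2017.
21. C. Baier, J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.
22. M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.
23. O. Kupferman, M. Y. Vardi. Model checking of safety properties. Formal Methods in System Design, 2001.
24. S. Janson. Tail bounds for sums of geometric and exponential variables. Statistics & Probability Letters, 2018.
25. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

## A Proofs

### A.1 Auxiliary results

For the upper bound, we formally continue the process after an infinite episode. This is well defined. If a pair is used infinitely often, all its edges of positive probability almost surely reach level $I$, and their estimates never change again. All other counts are finite. The real interaction is an initial segment of the continued process.

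**Lemma 1.** *With probability at least $1-\delta/3$, the estimates are accurate throughout a run.*

*Proof.* Draw an independent sequence of successors for each pair in advance. The number $t$ of uses needed for $M$ traversals of $e$ is a sum of $M$ independent geometric variables of mean $1/P(e)$.

By [24, Theorems 2.1 and 3.1], $\exp(-M(\lambda-1-\ln\lambda))$ bounds both $\Pr(t\ge\lambda M/P(e))$ for $\lambda\ge1$ and $\Pr(t\le\lambda M/P(e))$ for $\lambda\le1$. Take $M=4^jm$ and $\lambda=\exp(\pm\theta_j)$. Each bound is at most $\exp(-M\theta_j^2/3)=\exp(-m/192)$. Sum over both signs, $D$ edges and $I+1$ levels. ∎

**Lemma 2.** *Suppose two finite Markov chains have the same absorbing states, at most $n$ other states, and transition probabilities that agree within a factor $\exp(\theta)$. Then their probabilities of absorption in any given set agree within a factor $\exp(2n\theta)$.*

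*Proof.* The chains have the same graph. Make absorbing every state that cannot reach an absorbing state. By [17, Chapter 6, Lemma 3.3], an absorption probability is a ratio of two sums over spanning forests rooted in the absorbing states. Each summand is a product of at most $n$ transition probabilities. ∎

**Lemma 3.** *Let $Y_k\in[0,1]$ be adapted, with conditional means $\mu_k$ given the past. With probability at least $1-\delta/3$,*
$$\sum_{k\le K}\mu_k\le2\sum_{k\le K}Y_k+2\ln(3/\delta).$$

*Proof.* Since $\exp(-y)\le1-y/2$ on $[0,1]$, the process $\exp\sum_{j\le k}(\mu_j/2-Y_j)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 4.** *In a finite MDP with absorbing outcomes, the attainable vectors of outcome probabilities form the convex hull of those of deterministic memoryless policies. For rational data, a linear program over this polytope can be solved, and its solution written as a mixture, in polynomial time.*

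*Proof.* A linear function of the vector is an average-reward objective. It has a deterministic memoryless maximizer, computable by linear programming [22, Chapter 9]. Separation gives the first claim. The equivalence of optimization and separation, with algorithmic Carathéodory decomposition [25, Chapter 6], gives the second. ∎

We apply Lemma 4 to the model stopped at the first violation, terminal state, alarm or door opening. Backward induction over the time counter allows $\hat v$ as a further coordinate.

### A.2 Proof of Proposition 1

Let $P^\circ$ be $P$ conditioned on the known edges of each pair, with the same dummy loops as $\widehat P$. Give runs of any kernel two independent alarms, both defined by the same $c$ and $\kappa$. Let $\chi^\circ$ be the probability that a given alarm rings under $P^\circ$.

We treat reward as an event. Draw an independent time $t$ with probability $(1-\gamma)\gamma^t$. If $t<H$ and step $t$ takes place, the *reward event* occurs at that step with probability $R(e_t)$. Its true probability is $v_H$.

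Let $E$ be one of the following events: violation, opening of a given door, the union of these two, or reward. Let $E_j$ be the event that $E$ occurs before any of the first $j$ alarms rings, so that $E_0=E$.

**Lemma 5 (Transfer).** *For $\pi\in\Pi_H$, $j\in\{0,1\}$, and $(p,p')$ equal to $(\widehat P,P^\circ)$ or $(P^\circ,\widehat P)$,*
$$\Pr\nolimits_{p'}(E_{j+1})\le(1+\eta)\Pr\nolimits_p(E_j)+\zeta .$$
*Moreover, $\hat\chi\le5\chi^\circ$ and $\chi^\circ\le5\hat\chi$.*

*Proof.* By linearity, we may assume that $\pi$ is memoryless on $\mathsf X$. Define an intermediate kernel $P^\dagger$ by normalizing the weights $\hat p(e)$ on edges of level $I$ and $P(e)$ on the other known edges.

*From $P^\circ$ to $P^\dagger$.* These kernels agree within a factor $\exp(2\theta_I)$. Each event under consideration, including the ringing of an alarm, is an absorption event of a chain on $\mathsf X$ with added absorbing states. The transition probabilities of that chain are affine in the kernel, with nonnegative coefficients. By Lemma 2, the two probabilities of each event agree within a factor
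$$\exp(4n\theta_I)\le\exp(\eta/4).\tag{1}$$

*From $P^\dagger$ to $\widehat P$.* Let $(q,q')$ be $(P^\dagger,\widehat P)$ in either order, and fix a pair $i$. Then
$$q'(e)=q(e)\exp(y(e))/Z,\qquad Z=\sum_e q(e)\exp(y(e)),$$
where $|y|\le\theta_h$ on edges of level $h<I$, and $y=0$ on all other edges. We claim that
$$\exp(\alpha(y-c))\le1+\alpha(y+c).$$
If $c=\theta_h$, the left side is at most $1$ and the right side is at least $1$. If $c=\alpha\theta_h^2<\theta_h$, then $|\alpha y|<1$, so $\exp(\alpha y)\le1+\alpha y+\alpha^2\theta_h^2$. In the remaining case $y=c=0$.

Since $q\le2\widehat P$, we have $\sum qc\le\kappa_i$. Jensen's inequality gives $Z\ge\exp\sum qy$. Hence
$$\sum_e q\exp(\alpha(y-c))\le\exp\Big(\alpha\sum_e qy+\alpha\kappa_i\Big)\le Z^\alpha\exp(\alpha\kappa_i).$$
As $w\le\exp(-c-\kappa_i)$, it follows that $\sum_e q\,(wq'/q)^\alpha\le1$.

Let $M_t$ be the product of $wq'/q$ over the first $t$ edges, held constant after the episode ends. We have shown that $M_t^\alpha$ is a supermartingale under $q$.

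Let $\tau$ be the number of edges drawn when $E_j$ occurs, with $\tau=\infty$ if it does not occur. This is a stopping time for the filtration that reveals, at time $t$, everything before edge $t+1$ except alarm $j+1$. Change of measure, Hölder's inequality and optional stopping give
$$\Pr\nolimits_{q'}(E_{j+1})=\mathbb E_q\big[M_\tau\mathbf 1\{\tau<\infty\}\big]\le\Pr\nolimits_q(E_j)^{1-1/\alpha}.\tag{2}$$
By the choice of $\alpha$, every $x\in[0,1]$ satisfies $x^{1-1/\alpha}\le\exp(\eta/4)\max(x,\zeta/2)$. Combining this with (1) and $\exp(\eta/2)\le1+\eta\le2$ proves the first claim.

*Alarm probabilities.* Let $\chi_q$ be the probability that a given alarm rings under $q$. Apply the argument for (2) to the event that alarm 1 is silent for $t$ steps, and let $t\to\infty$. Since $\alpha\ge2$,
$$1-2\chi_{q'}\le\Pr\nolimits_{q'}(\text{neither alarm ever rings})\le(1-\chi_q)^{1/2}\le1-\chi_q/2 .$$
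Thus $\chi_q\le4\chi_{q'}$. Now use (1) and $4\exp(\eta/4)\le5$. ∎

*Proof of Proposition 1.* Run $P^\circ$ with a door of rate $u_i$ at every pair $i$. This run can be coupled with a true episode so that they agree until the first door opens, which is when the true episode first takes an unknown edge. Thus $O$ is the probability that some door opens. Likewise, $U$ is the probability that some door opens or the $c$-coin of alarm 1 ever succeeds.

At pair $i$, that coin succeeds with probability $f=\sum_eP^\circ(e)c(e)$. Since $\widehat P\le\exp(1/4)P^\circ$, we have $\kappa_i\le3f$. The first ring of alarm 1 therefore involves its $c$-coin with conditional probability at least $1/4$. Hence
$$\chi^\circ\le4U,\qquad\hat\chi\le20U.\tag{3}$$

Let $E$ be violation or reward. By the coupling, (3) and Lemma 5, its true probability is at most
$$O+2\chi^\circ+\Pr\nolimits_{P^\circ}(E_2)\le9U+(1+\eta)\Pr\nolimits_{\widehat P}(E_1)+\zeta .$$
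This proves (a) and one side of (c). The other side follows from
$$\hat v\le(1+\eta)\Pr\nolimits_{P^\circ}(\text{reward})+\zeta\le v_H+O+\eta+\zeta.$$

For (b), let $E$ be violation or opening of the door $(i,u)$. Since $u\le u_i$, the coupling gives $\Pr_{P^\circ}(E)\le r+O$. Therefore
$$\hat r_{i,u}\le\hat\chi+\Pr\nolimits_{\widehat P}(E_1)\le20U+(1+\eta)(r+O)+\zeta .$$

Let $E^i$ be the opening of the door $(i,u_i)$. Part (d) follows from (3), Lemma 5 and $\Pr_{P^\circ}(E^i)\le O$. Finally, the coupling gives $U\le2\chi^\circ+\sum_i\Pr_{P^\circ}(E^i_2)$, and Lemma 5 turns this into (e). ∎

### A.3 Proof of Proposition 2

We first show that rates below the grid need no separate treatment.

**Lemma 6.** *Let $\pi$ be a mixture of deterministic memoryless policies, and let $0<u\le u_{\min}$. Replacing $u$ by $u_{\min}$ changes each of $\hat r_{i,u}(\pi)$ and $\hat\phi_{i,u}(\pi)$ by at most $\zeta$.*

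*Proof.* Take a deterministic component and stop its chain at an alarm or at the end of the episode. Every transient state reaches a recurrent state within $n$ steps with probability at least $\rho^n$. The expected time spent in transient states is therefore at most $n/\rho^n$.

Couple the doors so that the door of rate $u$ opens only when the door of rate $u_{\min}$ does. With probability at least $1-\zeta$, neither opens in a transient state. On that event, almost surely, both open if the chain enters a recurrent class that uses $i$, and neither opens otherwise. ∎

Write $U_k$ and $O_k$ for the quantities at the start of episode $k$, and put $\beta_k=B/k$. Note that $\eta\epsilon/2\le\beta_{K+1}\le\eta\epsilon$, so $\zeta\le\beta_k$ for all $k\le K+1$.

**Lemma 7 (Progress).** *Suppose the estimates are accurate at episode $k\le K$. If $\pi\in\Pi_H$ has $r(\pi)\le\epsilon$ and $U_k(\pi)\le\beta_k$, then $\pi$ is feasible in step 2 of Algorithm 1, and*
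$$U_k(\pi)\le400\,U_k(\pi_k)+32dJ\,O_k(\pi_k)+21d\zeta .$$

*Proof.* Proposition 1(b) gives
$$\hat r_{i,u}(\pi)\le\epsilon_k-\zeta\qquad\text{whenever }u\le u_i.\tag{4}$$
The case $u=0$ shows feasibility. By Proposition 1(d),
$$\hat\chi(\pi)\le\hat\chi(\pi^0)\le20U_k(\pi^0)\le40U_k(\pi_k).\tag{5}$$

Fix a pair $i$ and put $\phi=\hat\phi_{i,u_i}(\pi)$. We claim that
$$\phi\le8\max_\ell O_k(\pi^{i,\ell})+10\zeta.\tag{6}$$
We may assume $\phi\ge4\zeta$, so that $u_i>0$.

For any policy, $\hat\phi_{i,u}=\mathbb E[1-(1-u)^N]$, where $N$ counts the uses of $i$ up to and including the step of the first alarm. This is nondecreasing in $u$, and halving $u$ loses at most a factor $2$.

It follows that, at some grid rate $u\le\max(u_i,u_{\min})$, some policy has
$$\hat r_{i,u}\le\epsilon_k,\qquad\hat\phi_{i,u}\ge\phi/2-\zeta.$$
There are two cases.

1. If $u_i\ge u_{\min}$, take $\pi$ and the largest grid rate not exceeding $u_i$, and use (4).
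2. If $u_i<u_{\min}$, Lemma 4 gives a mixture of deterministic policies with the same $\hat r_{i,u_i}$ and $\hat\phi_{i,u_i}$ as $\pi$. Take this mixture and $u=u_{\min}$, and use (4) and Lemma 6.

Choose $\ell\le J$ with $2^{-\ell}\le\phi/2-\zeta<2^{1-\ell}$. Step 4 selects $\pi^{i,\ell}$ at some rate $u'\le u$. Either $u'\le u_i$, or $u'=u_{\min}>u_i$. Monotonicity in the first case and Lemma 6 in the second give
$$\hat\phi_{i,u_i}(\pi^{i,\ell})\ge2^{-\ell}-\zeta\ge\phi/4-3\zeta/2 .$$
By Proposition 1(d), the left side is at most $2O_k(\pi^{i,\ell})+\zeta$. This proves (6).

Finally, substitute (5) and (6) into Proposition 1(e), and use $\sum_{i,\ell}O_k(\pi^{i,\ell})\le2dJ\,O_k(\pi_k)$. ∎

*Proof of Proposition 2.* At most $Dm$ episodes traverse an unknown edge.

The realized exposure $1-\prod_t(1-c(e_t))$ of an episode is at most $\sum_e\min(1,N(e)c(e))$, where $N(e)$ counts the traversals of $e$ in that episode. Fix $e$ and sum its contribution over episodes.

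- Episodes that start with $e$ unknown contribute at most $m$.
- Among episodes that start with $e$ at level $j<I$, the last contributes at most $1$. The others contain fewer than $3\cdot4^jm$ traversals in total, so they contribute at most $3\alpha m/64$.
- Episodes that start with $e$ at level $I$ contribute nothing.

The total for $e$ is at most $m+I(1+3\alpha m/64)\le I\alpha m$. By Lemma 1 and two applications of Lemma 3, with probability at least $1-\delta$ the estimates are accurate and
$$\sum_{k\le K}O_k(\pi_k)\le3Dm,\qquad\sum_{k\le K}U_k(\pi_k)\le3DI\alpha m.\tag{7}$$
We work on this event.

Fix $\pi\in\Pi_H$ with $r(\pi)\le\epsilon$. We prove $U_k(\pi)\le\beta_k$ for $k\le K+1$ by induction. The case $k=1$ holds because $B\ge1$. Suppose the claim holds up to $k\le K$. Exposure is nonincreasing, so Lemma 7 and (7) give
$$U_{k+1}(\pi)\le\frac1k\sum_{j\le k}U_j(\pi)\le\frac{1200DI\alpha m+96dJDm}{k}+21d\zeta\le\frac B{4k}+\frac{\eta\epsilon}4\le\beta_{k+1}.$$
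This proves (b).

Applied to $\pi_{\rm safe}$, the induction also shows that step 2 is always feasible. Every probe therefore has $\hat r_{i,u}\le\epsilon_k$ for some $i$ and $u\ge0$. Proposition 1(a) and linearity give
$$r(\pi_k)\le(1+\eta)\epsilon_k+9U_k(\pi_k)+\zeta\le\epsilon+4\eta\epsilon+48B/k+9U_k(\pi_k).$$
Summing, and using $\eta\epsilon K\le2B$ and (7), proves (a). ∎

### A.4 Proofs of Theorem 1 and Corollary 1

The episode count follows from the definitions of $B$ and $K$. With probability at least $1-2\delta$, Proposition 2 holds for both runs. At the end of either run, Proposition 1 then shows that every $\pi\in\Pi_H$ with $r(\pi)\le\epsilon$ satisfies
$$r(\pi)-11\eta\epsilon\le\hat r(\pi)\le r(\pi)+24\eta\epsilon,\qquad|\hat v(\pi)-v_H(\pi)|\le11\eta.\tag{8}$$

*Part (ii).* By (8), risk at most $(1-36\eta)\epsilon$ implies certification. In particular, $\pi_{\rm safe}$ is certified.

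Suppose a certified policy had risk above $\epsilon$. Some mixture of it with $\pi_{\rm safe}$ would have risk exactly $\epsilon$, and would be certified by linearity. But (8) gives $\hat r\ge(1-11\eta)\epsilon$ for this mixture, a contradiction.

The risk of a shield is a maximal reachability probability, so it is attained by a deterministic memoryless policy on $\mathsf X$ [21]. Both claims therefore extend to shields.

*Part (i).* In phase 1, the backup policy has $\hat r\le\hat r(\pi_{\rm safe})\le(1/2+24/150)\epsilon$. It is certified for that run, so its risk is at most $\epsilon$. By (8), its risk is in fact at most $(1/2+35/150)\epsilon<3\epsilon/4$.

Phase 2 thus saves at least $60B(1+\ln K)$ of the budget. By Proposition 2(a), this covers the excess at every point of phase 3. Later episodes have risk at most $\epsilon$ by (ii). Only the excess of phase 1 remains, and it is $\widetilde O(S^2A(SA+\ln Q))$.

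*Part (iii).* Let $\pi$ be any policy with $r(\pi)\le\epsilon$. Some Markov policy on $\mathsf S\times\mathsf Q$ has the same state-action distribution at every time [22, Theorem 5.5.1]. Follow it for $H$ steps and then switch to $\pi_{\rm safe}$, chosen to be optimal from every state. The resulting policy lies in $\Pi_H$, has risk at most $\epsilon$, and has $v_H\ge v(\pi)-\eta$.

Mix in $\pi_{\rm safe}$ with weight $72\eta$. The mixture has risk at most $(1-36\eta)\epsilon$, so it is certified, and it has $v_H\ge v(\pi)-73\eta$. Applying (8) to this mixture and to the certified maximizer of $\hat v$ loses a further $22\eta$. Since $v\ge v_H$, the claim follows. ∎

For Corollary 1, phase 1 has $\widetilde O(S^2A(SA+\ln Q))$ episodes. With probability at least $1-\delta$, its backup policy has risk below $1/2$. Each later episode is then infinite and safe with probability above $1/2$. With probability at least $1-\delta$, at most $\lceil\log_2(1/\delta)\rceil$ further violations occur. ∎

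### A.5 Proof of Theorem 2

**The environment.** Put $\sigma=32\lfloor S/200\rfloor$, $a=\min(A,\sigma)$, $N=\sigma a$ and $T=\sigma N$. Then $\sigma\ge0.08S$ and $a\ge0.08A$. The states, all with distinct labels, are:

- a chain of $\sigma+3$ menu states, starting at $s_0$;
- two bit states and two coin states;
- $\sigma$ sources, and $a$ echo states $y_1,\dots,y_a$;
- targets $z_{h,0}$ and $z_{h,1}$ for $1\le h\le\sigma$.

This uses at most $5\sigma+7\le S$ states. The others are unreachable, and there are no terminal states.

Each menu state has one operation. Action 1 starts that operation, and the other actions advance along the chain. At the last menu state, every action starts the operation. The operations are to write $0$, to write $1$, to toss a fair coin, or to go to a given source.

A *lever* is a source together with an action $g\le a$, so there are $N$ levers. Pulling a lever leads to targets with small hidden probabilities, and otherwise to $y_g$. At a source, actions above $a$ copy action $a$. Bit, coin, echo and target states return to $s_0$.

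**The automaton.** A *program* is a finite-state controller. It requests a written bit, a toss, or a pull of a specified lever. It branches on the outcome and may halt with *pass* or *fail*.

The DFA simulates the program and ignores menu states. It reports a violation on failure, on an unrequested operation, or on a wrong echo. After a pass it never reports one. A program with $M$ states needs at most $2M+2$ DFA states.

In both constructions below, an episode almost surely passes or ends in a violation. It suffices to bound the probability of a pass, averaged over random hidden parameters.

The learner may *cheat* by using a wrong action at the requested source. Unless a target appears, this ends the episode. So, in each episode, an undetected cheat has probability at most the largest total target probability of a lever.

**Lemma 8 (Searching for rare transitions).** *There is a DFA with $O(S^8\ln(S/\epsilon))$ states for which the conclusion of Theorem 2 holds with $K_1=TN/128$ episodes.*

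*Proof.* Let $\lambda$ be the largest power of $1/2$ not exceeding $\epsilon/(48K_1T)$. Split the *stages* $1,\dots,T$ into $\sigma$ consecutive blocks of length $N$. In each block, independently, order the levers uniformly at random. Let $i_t$ be the lever assigned to stage $t$. If $t$ lies in block $h$, then $i_t$ leads to $z_{h,0}$ with probability $\lambda^{2t}$. Call this *transition $t$*.

At stage $t$ of block $h$, the learner writes the name of a lever. An invalid name fails. The program then runs two races. Each race alternates pulls of that lever with trials of a timer built from fair coins.

1. In the first race, the timer has success probability $\lambda^{2t-1}$ and must succeed before $z_{h,0}$ appears.
2. In the second, the timer has success probability $\lambda^{2t+1}$ and $z_{h,0}$ must appear first.

The program passes after stage $T$. It has $O(T^2N\log(1/\lambda))=O(S^8\ln(S/\epsilon))$ states. With the name $i_t$, each race fails with probability at most $\lambda$. Thus $r^*\le2T\lambda\le\epsilon/2$.

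Consider an ideal game with three changes. Cheating fails at once. During stage $t$, transitions of index above $t$ are replaced by echoes. A wrong name that would complete its stage fails instead.

A visit to stage $t$ has at most $2\lambda^{-2t-1}$ pulls in expectation. Each pull shows a transition of higher index with probability at most $2\lambda^{2t+2}$. Such a transition therefore appears with probability at most $4\lambda$.

A wrong lever that comes later in the block needs such a transition to complete the stage. One that comes earlier survives the first race with probability at most $\lambda$. An undetected cheat has probability at most $\lambda$ per episode. Hence the two games can be coupled to agree for $K_1$ episodes, or until a pass, except with probability $6K_1T\lambda\le1/8$.

In the ideal game, let $G_t$ be the number of wrong names at stage $t$ before the first correct one, or $\infty$ if there is no correct one. Until $i_t$ is named at stage $t$, the observations depend on the hidden orderings only through $i_1,\dots,i_{t-1}$.

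Fix these levers and all randomness of the learner and the transitions. Treating every name at stage $t$ as wrong produces a list of guesses that does not depend on $i_t$. If $t$ is in the first half of its block, $i_t$ is uniform on at least $N/2$ levers. Therefore
$$\Pr(G_t<N/32)\le1/16 .$$
There are $T/2$ such stages. By Markov's inequality, with probability at least $7/8$ more than $T/4$ of them have $G_t\ge N/32$. In that case $\sum_tG_t>K_1$.

An episode contains at most one wrong name, so none of the first $K_1$ episodes then passes. In the real game, a pass has probability at most $1/4$. ∎

**Lemma 9 (Learning digits).** *Let $b=\lceil5000S^3\ln Q/\epsilon\rceil$ and $L=\lfloor\ln Q/(8\ln b)\rfloor$. If $L\ge1$, there is a DFA with at most $Q$ states for which the conclusion of Theorem 2 holds with $K_2=TL/32$ episodes.*

*Proof.* For each block $h\le\sigma$ and lever $i$, draw independent fair bits $\xi_1,\dots,\xi_L$ and put
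$$\mu_{h,i}=\frac13+\sum_{j\le L}\xi_jb^{-j}\in\Big[\frac13,\frac12\Big].$$
Lever $i$ leads to $z_{h,1}$ with probability $\lambda^h\mu_{h,i}$, and to $z_{h,0}$ with probability $\lambda^h(1-\mu_{h,i})$. The small number $\lambda>0$ is chosen below. Call either outcome a *sample* of $(h,i)$. The times of these samples do not depend on $\mu_{h,i}$.

The program treats the $T$ indices $(h,i)$ in increasing order of $h$, and runs tests $j=1,\dots,L$ for each. In test $j$, the learner writes a bit $\xi'_j$. The program then pulls $i$ until it has $n_j=b^{2j+1}$ new samples. It fails unless the frequency of $z_{h,1}$ is within $b^{-j}/2$ of
$$\frac13+\sum_{l\le j}\xi_l'b^{-l}.$$
It passes after the last test.

The program stores the current test, the bits written for the current index, and two counters. The DFA therefore has at most $16TL\,2^Lb^{4L+2}\le b^{8L}\le Q$ states.

Suppose the first $j-1$ bits are correct. The digits after position $j$ contribute at most $b^{-j}/8$. The test therefore accepts exactly when $\xi_j'=\xi_j$, unless the frequency deviates from its mean by at least $3b^{-j}/8$. By Hoeffding's inequality, this has probability at most $2\exp(-b/4)\le8/b$. As $b\ge5000TL/\epsilon$, we obtain $r^*\le8TL/b\le\epsilon/2$.

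In the ideal game, cheating fails at once, a wrong bit always fails its test, and targets of blocks above the current one are replaced by echoes.

Block $h$ takes at most $2Nn_L\lambda^{-h}$ pulls per episode in expectation. Each pull shows a higher target with probability at most $2\lambda^{h+1}$. The two games therefore differ within $K_2$ episodes, before a pass, with probability at most
$$K_2\,(8/b+4Tn_L\lambda+2\lambda).$$
Choose $\lambda$ so that this is below $1/8$. The choice does not affect the DFA.

Now fix test $j$ of an index $(h,i)$ in the ideal game, and condition on all hidden bits except its bit $\xi_j$. Within $K_2$ episodes, the learner sees at most
$$K_2\sum_{l<j}n_l\le2K_2b^{2j-1}$$
samples of $(h,i)$ before first writing this bit. Nothing else it has seen depends on $\xi_j$.

The Kullback–Leibler divergence per sample between the two values of $\xi_j$ is at most $\frac92b^{-2j}$. By Pinsker's inequality, the two laws of these observations are within total variation distance $\sqrt{9K_2/(2b)}\le1/32$.

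Let $p$ be the probability of a pass within $K_2$ episodes. A pass requires writing this bit. Hence
$$\Pr(\text{the bit is written within }K_2\text{ episodes and its first value is wrong})\ge\tfrac12\big(p-\tfrac1{32}\big).$$
Each episode contains at most one wrong bit. Summing over the $TL$ tests gives $\frac{TL}2(p-\frac1{32})\le K_2$, so $p\le3/32$. In the real game, a pass has probability below $1/4$. ∎

*Proof of Theorem 2.* Choose $C_0$ so that the DFA of Lemma 8 has at most $Q$ states. Use whichever construction gives the larger of $K_1$ and $K_2$, with $K_2=0$ if $L=0$. Since $T=\Omega(S^2A)$ and $N=\Omega(SA)$,
$$K_0=\max(K_1,K_2)=\Omega\big(S^2A(SA+L+1)\big).$$
Finally, $L+1\ge\ln Q/(8\ln b)$ and $\ln b=O(\ln(S\ln Q/\epsilon))$. ∎
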